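# Accelerated Distributed Optimization with Polylogarithmically Many Gradients per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized minimization of a sum of $N$ smooth convex losses, each held by one node and each involving at most $d$ variables. Accelerated methods take about $\sqrt\kappa$ rounds, where $\kappa$ is the condition number, and use every node in every round. We give a deterministic algorithm that keeps this number of rounds, up to logarithms and a factor $d$, while every node computes only $d$ times a polylogarithmic number of gradients in the whole run. Its messages have fixed length and its quantizers never overflow. We then prove two lower bounds for all randomized algorithms, for every $\gamma>0$ and $d=O(1/\gamma)$. First, $\kappa^{1/2-\gamma}$ rounds are necessary, even with $N\kappa$ freely allocated gradients per round. Second, a method that revises its list of active nodes fewer than $\kappa^{1/2-\gamma}$ times needs $\kappa^{1/2-\gamma}$ gradients per node. In particular, no method based on random sampling of nodes can achieve the savings of our algorithm.

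## I. Introduction

In many networked estimation and control problems, each node has a private loss that involves only its own variables and those of its neighbors. When transmission is expensive, most nodes should stay silent most of the time, and the algorithm should not become slower as a result.

McGlohon and Patterson [1] pursued this goal for regularized regression. They combined the shrinking quantizers of Pu, Zeilinger and Jones [2] with the semi-stochastic method of Xiao and Zhang [3], so that most iterations activate one random neighborhood. They proved linear convergence on the condition that no value leaves its quantization interval. Their work raises two questions. How rarely can a node speak without increasing the number of iterations? Is random selection the right way to choose who speaks?

Later work gives finite-bit methods with linear convergence [4], accelerated sampling [5], and rules for skipping uninformative gradients [6]. The gradient counts of these methods remain polynomial in $\kappa$. The closest result to ours is due to Dong, Jiang, Lee, Padmanabhan and Ye [7]. For Lipschitz convex losses, they obtain a total number of subgradient calls that is nearly linear in $\sum_i d_i$, where $d_i$ is the number of variables in loss $i$. Ghadiri et al. [8] give a weighted version and a bit bound. Both methods choose their calls one at a time. The table compares the guarantees, omitting logarithms and sparsity parameters.

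| Method | Gradients per node | Rounds |
|---|---|---|
| Accelerated gradient [9] | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Prox-SVRG [3], as used in [1] | $\kappa$ on average | $N\kappa$ |
| Katyusha [5], with batches | $\sqrt\kappa$ on average | $\sqrt\kappa$ |
| Cutting planes [7], [8] | $1$ on average | $N$ |
| **This paper** | $1$ for every node | $\sqrt\kappa$ |

The standard lower bounds do not decide whether these entries can be improved. They either restrict the form of the updates [9], [10], or use losses that depend on a large, growing number of variables [11], [12], [13].

We answer both questions for general smooth convex losses. Our contributions are the following.

- We give an algorithm with an accelerated number of rounds in which every node computes polylogarithmically many gradients. Its shrinking quantization intervals provably contain all transmitted values.
- We show that its number of rounds is nearly optimal for large constant $d$, however the queries are distributed among the nodes.
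- We locate the amount of feedback that the choice of nodes requires. With $\tilde O(\sqrt\kappa)$ revisions of the schedule, polylogarithmically many gradients per node suffice. With $\kappa^{1/2-\gamma}$ revisions, $\kappa^{1/2-\gamma}$ gradients per node are necessary.

From [7] we take the idea of keeping a separate convex body and an entropic barrier for each loss. Our cuts are those that define the Fitzpatrick function [14], and we balance the load by multiplicative weights [15]. The new ingredient is a concave potential that charges all simultaneous queries separately. The lower bound uses Nesterov's chain [9], pointer chasing [16], secret sharing by parity, and expander walks [17]. Its new ingredient is a way to encode these in convex losses of constant size while barely increasing the condition number.

Section II collects two tools, and Section III defines the model. Sections IV and V present and analyze the algorithm. Section VI constructs the hard instances, and Section VII concludes. The lower bound is proved in the appendix.

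## II. Preliminaries

### A. Entropy in a Convex Body

For a convex body $K$ and a point $c\in K$, let $h_K(c)$ be the supremum of the differential entropies of densities on $K$ with mean $c$. The function $-h_K$ is the entropic barrier [18]. Thus $h_K$ is concave, is continuous on the interior of $K$, and tends to $-\infty$ at the boundary. At an interior point, the supremum is attained by a density proportional to $e^{\langle\theta,\cdot\rangle}$ on $K$.

We also use Grünbaum's inequality: a log-concave density gives mass at least $1/e$ to every halfspace that contains its mean [19].

**Lemma 1.** *Let $K'\subseteq K$ be convex bodies, $c\in\operatorname{int}K$ and $c'\in\operatorname{int}K'$. If $c\notin K'$, then*
$$h_K\Big(\frac{c+c'}2\Big)\ge\frac{h_K(c)+h_{K'}(c')}2+\frac1{15}.$$

*Proof.* Let $g$ and $g'$ be the maximizing densities. Some halfspace contains $c$ and misses $K'$, so their total variation distance is at least $1/e$. The mixture $\bar g=(g+g')/2$ has mean $(c+c')/2$. Its entropy exceeds the average of their entropies by $\frac12\mathrm{KL}(g\|\bar g)+\frac12\mathrm{KL}(g'\|\bar g)$. By Pinsker's inequality, this is at least $1/(2e^2)>1/15$. ∎

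### B. Uniform Quantization

A real number in a known interval of length $U$ can be sent with error at most $\Delta$ using $O(\log(2+U/\Delta))$ bits. We quantize vectors coordinatewise and use no dither. An *overflow* occurs if a value lies outside its interval.

## III. Problem Formulation

The problem is
$$\underset{x\in\mathbb R^P}{\text{minimize}}\quad G(x)=\sum_{i=1}^N f_i(A_ix)+R(x),\tag{1}$$
where $A_i$ selects $d_i\le d$ coordinates. Each coordinate is used by at least one and at most $D$ nodes. We call $(A_i)$ the *pattern*. This is the neighborhood model of [1] without the factor $1/N$. Every pattern arises on a connected network of degree at most $dD+2$: give each coordinate to one of its users, join that node to the other users, and add a spanning path.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The regularizer $R$ is proper, closed and $\mu$-strongly convex. We set $\kappa=L/\mu\ge1$.

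Unlike [1], we do not require linear gradients or a separable regularizer. We also add a coordinator, which knows the pattern, $R$, $L$ and $\mu$, but not the losses. Given $x^0\in\operatorname{dom}R$, it must find $\hat x$ with
$$G(\hat x)-G(x^\star)\le\varepsilon\,\big(G(x^0)-G(x^\star)\big).\tag{2}$$

In a *poll*, the coordinator sends a point to one node, which evaluates its gradient there and replies. In the lower bounds, the reply contains the exact value and gradient. We count polls and communication, not the coordinator's computation.

There are two ways to group polls.

- A *round* is a batch of polls whose nodes and points are all chosen before any of them is answered.
- A *plan* is an ordered list of nodes that is fixed in advance. The point in each poll may depend on all earlier answers, including those from the same plan.

The method of [1] uses a single plan, because its random indices can be drawn at the start. So do Katyusha, cyclic methods, random reshuffling, and sampling from any fixed distribution. A method that adjusts its sampling distribution after each epoch uses one plan per epoch.

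## IV. Algorithm

Let $\sigma=(D\kappa)^{-1/2}$, and let $A$ stack the $A_i$. After rescaling $x$ by $\sqrt D$ and multiplying $G$ by a constant, we may assume that $\|A\|\le1$, that each $\nabla f_i$ is $(1/\sigma)$-Lipschitz, and that $R$ is $\sigma$-strongly convex. Put $p_i^\star=\nabla f_i(A_ix^\star)$, so that $-A^{\mathsf T}p^\star\in\partial R(x^\star)$.

The algorithm runs in stages. A stage starts with an anchor $(x^0,p^0)$ within distance $\rho$ of $(x^\star,p^\star)$. During the stage, we replace $f_i$ and $R$ by
$$\rho^{-2}\big(f_i(A_ix^0+\rho u)-\rho\langle p_i^0,u\rangle\big)\quad\text{and}\quad\rho^{-2}\big(R(x^0+\rho x)+\rho\langle p^0,Ax\rangle\big).\tag{3}$$
This preserves the smoothness and convexity constants, and gives $\|(x^\star,p^\star)\|\le1$. Set
$$\delta=\frac{\sigma}{200N},\qquad r_0=\frac{\delta\sigma}{20d},\qquad \Lambda=1+(2d+1)\ln\frac6{r_0},\qquad \eta=\frac1{\ln(N\Lambda)}.$$

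A *state* is a tuple $(x,p,\tau,w)$ with $\tau,w\in\mathbb R^N$. We write $y_i=A_ix-\sigma p_i$. The number $\tau_i$ is a linear stand-in for $\langle y_i,p_i\rangle$, and $w_i$ bounds how far it may fall short.

For each node, the coordinator keeps a weight $\omega_i$ and a polytope $K_i\subseteq[-3,3]^{2d_i+1}$. Define
$$\Phi_i=1+h_{K_i}(y_i,p_i,\tau_i)-(2d_i+1)\ln r_0,$$
$$\Gamma=\sum_i\tau_i+\sigma\|p\|^2+R(x)+R^*(-A^{\mathsf T}p),$$
where $R^*$ is the convex conjugate. Always $\Phi_i\le\Lambda$. Let $\mathcal C(\theta)$ be the compact convex set of states that satisfy
$$\|(x,p)\|\le1,\qquad \Gamma\le\theta,\qquad \sum_iw_i\le2,$$
$$w_i\ge0,\qquad \tau_i+w_i\ge\tfrac14\|y_i+p_i\|^2,\qquad \Phi_i\ge1\quad\text{for all }i.$$
The potential is the concave function
$$\Psi=\sum_i\big(w_i^{1-\eta}\Phi_i^{\eta}+\omega_i\Phi_i\big).$$
Its first part will bound the rounds, and its second part the polls of each node.

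**Algorithm 1.**

1. Poll all nodes at $x^0$ and set $p_i^0=\nabla f_i(A_ix^0)$. Let $x^+=\operatorname{prox}_{\sigma R}(x^0-\sigma A^{\mathsf T}p^0)$ and $\rho=4\sigma^{-3}\|x^0-x^+\|$. If $\rho=0$, return $x^0$.
2. Repeat for $S$ stages:
   - (a) Pass to the coordinates (3). Set $K_i=[-3,3]^{2d_i+1}$ and $\omega_i=1/(N\Lambda)$.
   - (b) While $\mathcal C(-\sigma/64)$ is nonempty, maximize $\Psi$ over it. In one round, poll every node with $\langle y_i,p_i\rangle-\tau_i>\delta$, as follows.
     - Send a quantized version $\hat u_i$ of $A_ix$, and receive a quantized version $\hat p_i$ of $\nabla f_i(\hat u_i)$. Both have Euclidean error at most $\delta/20$.
     - With $\hat y_i=\hat u_i-\sigma\hat p_i$, intersect $K_i$ with the halfspace
     $$\tau_i\ge\langle y_i,\hat p_i\rangle+\langle\hat y_i,p_i\rangle-\langle\hat y_i,\hat p_i\rangle.\tag{4}$$
     - Multiply $\omega_i$ by $1+1/(8\Lambda)$.
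   - (c) Take any state in $\mathcal C(\sigma/200)$ and round its $(x,p)$ with error at most $1/4$. Undo (3), make the result the new anchor, and send each node its part. Replace $\rho$ by $3\rho/4$.
3. Return $\hat x=\nabla R^*(-A^{\mathsf T}p^0)$.

In the coordinates (3), the quantization intervals are $[-1,1]$ for points and $[-4/\sigma,4/\sigma]$ for gradients. In the original coordinates they are centered at the anchor and shrink by the factor $3/4$ per stage. With $\lambda=\ln(2Nd\kappa)$, every message of Step 2 has $O(d\lambda)$ bits. Step 1 is not quantized, since it sets the initial scale.

## V. Algorithm Analysis

We first show that the cuts keep the solution and remove the current state. Define the *reference state* by $(x,p)=(x^\star,p^\star)$ and
$$\tau_i^\star=\langle y_i^\star,p_i^\star\rangle+\delta,\qquad w_i^\star=\tfrac14\|y_i^\star-p_i^\star\|^2 .$$

**Lemma 2.** *Suppose a stage starts with $\|(x^\star,p^\star)\|\le1$. Then no overflow occurs, the reference state stays in $\mathcal C(\sigma/200)$, and each cut excludes the point $(y_i,p_i,\tau_i)$ that caused the poll. The state chosen in Step 2(c) has $(x,p)$ within $1/2$ of $(x^\star,p^\star)$.*

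*Proof.* Write $\epsilon=\delta/20$. We have $\|A_ix\|\le1$ and $\|\hat u_i-A_ix^\star\|\le2+\epsilon$. Hence $\|\nabla f_i(\hat u_i)-p_i^\star\|\le(2+\epsilon)/\sigma$, and there is no overflow. Also $\|\hat p_i-p_i^\star\|\le3/\sigma$, $\|\hat p_i\|\le4/\sigma$ and $\|\hat y_i\|\le6$.

The slack in (4) equals
$$\tau_i-\langle y_i,p_i\rangle+\langle A_ix-\hat u_i,\,p_i-\hat p_i\rangle-\sigma\|p_i-\hat p_i\|^2.$$
At the current state, this is less than $-\delta+\epsilon^2/(4\sigma)<0$.

At the reference state, cocoercivity of $\nabla f_i$ would make the sum of the last two terms nonnegative if $\hat p_i$ were exact. Quantization changes that sum by at most $9\epsilon$, so the slack is at least $\delta/2$. The normal vector of (4) has length at most $11/\sigma$. Therefore $K_i$ always contains the cube of side $r_0$ centered at $(y_i^\star,p_i^\star,\tau_i^\star)$. The uniform density on this cube shows that $\Phi_i\ge1$ there.

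Fenchel's equality gives $\Gamma=N\delta=\sigma/200$ at the reference state. Moreover, $\sum_iw_i^\star\le5/4$ and $\tau_i^\star+w_i^\star\ge\frac14\|y_i^\star+p_i^\star\|^2$. So this state lies in $\mathcal C(\sigma/200)$.

Finally, suppose a state in $\mathcal C(\sigma/200)$ has $(x,p)$ farther than $1/2$ from $(x^\star,p^\star)$. The function $\Gamma$ is linear in $\tau$ and $\sigma$-strongly convex in $(x,p)$. The midpoint of this state and the reference state therefore has $\Gamma\le\sigma/200-\sigma/32<-\sigma/64$. In that case the loop in Step 2(b) has not ended. ∎

Next we bound the cost of a stage.

**Lemma 3.** *A stage has $O(\Lambda/(\eta\sigma))$ rounds, and polls each node $O(\Lambda/\eta)$ times.*

*Proof.* Let $s_t$ be the maximizer in round $t$, let $\Psi_t$ be its value, and let $I_t$ be the set of polled nodes. Initially,
$$\Psi_1\le2(N\Lambda)^\eta+1<7.$$

Put $v_i=\langle y_i,p_i\rangle-\tau_i$ at $s_t$. Fenchel's inequality gives $\sum_iv_i\ge-\Gamma\ge\sigma/64$. Since $\frac14\|y_i+p_i\|^2\ge\langle y_i,p_i\rangle$, we also have $v_i\le w_i$. Hence
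$$\sum_{i\in I_t}w_i\ge\frac\sigma{64}-N\delta\ge\frac\sigma{100}.\tag{5}$$

Suppose round $t$ is not the last. Write $\Phi_i$ and $\Phi_i'$ for the functions before and after its cuts. Since $\Phi_i'\le\Phi_i$, the state $s_{t+1}$ is feasible in round $t$, and so is $\bar s=(s_t+s_{t+1})/2$. Let
$$\bar\Phi_i=\tfrac12\big(\Phi_i(s_t)+\Phi'_i(s_{t+1})\big).$$
Concavity gives $\Phi_i(\bar s)\ge\bar\Phi_i$ for all $i$. For $i\in I_t$, Lemmas 1 and 2 improve this to $\Phi_i(\bar s)\ge\bar\Phi_i+1/15$.

On $[1,\Lambda]$, the derivative of $\Phi^\eta$ is at least $\eta/\Lambda$. The coordinate $\bar w_i$ of $\bar s$ satisfies $\bar w_i^{1-\eta}\ge\bar w_i/2\ge w_i/4$, where $w_i$ belongs to $s_t$. Let $\Psi'$ be the potential of $s_{t+1}$ computed with the new polytopes and the old weights. By the optimality of $s_t$ and the joint concavity of $w^{1-\eta}\Phi^\eta$,
$$\Psi_t\ge\Psi(\bar s)\ge\frac{\Psi_t+\Psi'}2+\sum_{i\in I_t}\Big(\frac{\eta w_i}{60\Lambda}+\frac{\omega_i}{15}\Big).$$
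Raising the weights gives $\Psi_{t+1}\le\Psi'+\frac18\sum_{i\in I_t}\omega_i$. Since $2/15>1/8$, inequality (5) yields
$$\Psi_t-\Psi_{t+1}\ge\frac{\eta\sigma}{3000\Lambda}.$$
The potential is nonnegative, so this bounds the number of rounds.

If node $i$ has been polled $n_i$ times before round $t$, then
$$\frac{(1+1/(8\Lambda))^{n_i}}{N\Lambda}=\omega_i\le\Psi_t<7.$$
Thus $n_i=O(\Lambda\ln(N\Lambda))$, and the last round adds at most one poll. ∎

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 achieves (2) with $S=O(\log(2D\kappa/\varepsilon))$ stages. It uses*
$$O\big(d\sqrt{D\kappa}\,\lambda^2S\big)\ \text{rounds},\qquad\text{and it polls every node }\ O\big(d\lambda^2S\big)\ \text{times},$$
*where $\lambda=\ln(2Nd\kappa)$. After Step 1, every message has $O(d\lambda)$ bits and no overflow occurs.*

*Proof.* The map $x^0\mapsto x^+$ is a contraction with factor $1/(1+\sigma^2)$ and fixed point $x^\star$. Hence
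$$\tfrac12\|x^0-x^+\|\le\|x^0-x^\star\|\le2\sigma^{-2}\|x^0-x^+\|.$$
Also $\|p^0-p^\star\|\le\|x^0-x^\star\|/\sigma$. So the initial radius $\rho_0$ bounds the distance from the anchor to $(x^\star,p^\star)$, and $\rho_0\le8\sigma^{-3}\|x^0-x^\star\|$. By strong convexity, the initial gap is at least $\sigma^7\rho_0^2/128$.

By Lemma 2 and induction, the last anchor is within $\rho=(3/4)^S\rho_0$ of $(x^\star,p^\star)$. Since $\nabla R^*$ is $(1/\sigma)$-Lipschitz, $\|\hat x-x^\star\|\le\rho/\sigma$. The vector $\sum_iA_i^{\mathsf T}(\nabla f_i(A_i\hat x)-p_i^0)$ is a subgradient of $G$ at $\hat x$, and its norm is at most $2\rho/\sigma^2$. The final gap is therefore at most $2\rho^2/\sigma^3$, which gives the bound on $S$.

The costs follow from Lemma 3, because $\Lambda=O(d\lambda)$ and $1/\eta=O(\lambda)$. ∎

In [1], strong convexity may come from the losses instead of $R$. This case reduces to ours. Apply Theorem 1 with $\varepsilon=1/2$ to $G+\frac\mu2\|\cdot-x^0\|^2$, restart from the output, and repeat. Evaluating the new objective at $(x^0+x^\star)/2$ shows that each call multiplies the gap of $G$ by at most $3/4$.

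## VI. Worst-Case Example

We now show that the rounds in Theorem 1, and its repeated revision of the active set, are both nearly unavoidable.

**Theorem 2.** *Fix $\gamma\in(0,1/4]$ and $C\ge1$. There is $d=O(C/\gamma)$ such that, for all sufficiently large $\kappa$, some pattern with $D\le d$ and $N\le\kappa^{O(C/\gamma)}$ has the following property. Let $T=\kappa^{1/2-\gamma}$, and consider any randomized algorithm that uses either*

*(a) at most $T$ rounds of at most $N\kappa^C$ polls each, or*

*(b) at most $T$ plans and at most $NT$ polls in total.*

*On some instance with this pattern, a ridge regularizer, $x^0=0$ and condition number at most $\kappa$, the algorithm fails to achieve (2) for $\varepsilon=1/2$ with probability at least $9/10$.*

*The same holds with $d=O(C\log\kappa)$, $\log N=O(C\log^2\kappa)$ and $T=\sqrt\kappa/(\log\kappa)^{O(1)}$.*

On these patterns, Algorithm 1 polls each node only $(\log\kappa)^{O(1)}$ times. For the last family, its rounds are also optimal up to a polylogarithmic factor. The hard losses cannot be quadratic, since $d+1$ polls determine the gradient of a quadratic loss.

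The idea is as follows. A good solution must push many tokens along a long secret walk. Each gate on the walk contains a table, and a poll reveals one entry of that table. A fractional solution could slip through a gate by mixing the addresses of several entries. We prevent this with a price that honest tokens share and that dishonest tokens pay separately.

### A. Parameters

Logarithms below are to base 2. Let $C$ and $T$ be positive integers, and let $B$ be a power of two with
$$c_0C^2\log^4T\le B\le T,\qquad B\ge2^8,$$
where $c_0$ is a large absolute constant. Let $q=2^s\in[T^{40},2T^{40})$, and set
$$J=\Big\lceil\frac{400\,C\log T}{\log B}\Big\rceil,\quad n=(J+2)s,\quad M=2TB^4,\quad E=100B^7(2M+1).$$
The choice of $c_0$ ensures that $4n^2\le B$.

### B. The Secret Walk

Let $X=\mathbb F_q^{J+2}$, with points $\xi=(z,a,h_1,\dots,h_J)$. We call $z$ the *bank*. Fix an $\mathbb F_2$-subspace $\Omega\subset\mathbb F_q$ of size $B$, and let $W=\Omega^J$. A *line* is a pair $(\xi,w)\in X\times W$, with slope $w$. Its *tokens* are the $q$ points $\xi+\alpha(0,1,w)$, indexed by $\alpha\in\mathbb F_q$.

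Choose $\Delta:\Omega\to X$ so that every nontrivial additive character of $X$ has average at most $B^{-1/4}$ in absolute value over the points $\Delta(\omega)$. A random map has this property with positive probability, by Hoeffding's inequality and $2^{n+1}e^{-\sqrt B/2}<1$.

Fix $\mathbb F_2$-bases $(\mathbf e_i)$ of $X$ and $(\mathbf f_i)$ of $W$. There are $r\le2n$ *moves*, listed in this order:

- the shears $(z,a,h)\mapsto(z,a,h+a\mathbf f_i)$, which add $\mathbf f_i$ to the slope;
- the translations $\xi\mapsto\xi+\mathbf e_i$.

An *epoch* has one *segment* for each move. A segment has $J$ blocks, and block $j$ consists of $n$ public steps followed by one secret step. The public steps translate the line by $\Delta(w_j)$, one basis vector at a time. Each segment has an independent uniform bit. Its last secret step applies its move if this bit is 1. The other secret steps leave the line unchanged.

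An epoch thus has $m=rJ(n+1)\le2n^3\le B^2$ steps. The position $\ell\in\mathbb Z_m$ of a step in its epoch is its *slot*. The walk starts at the line $(0,0)$ and lasts $E$ epochs. Its number of steps is
$$H=mE\le TB^{15}.$$
It is *clean* up to a given step if no two steps so far have both the same slot and the same bank.

Each slot has a table $\chi_\ell:X\times W\to\{0,1\}$. At the $i$th public step of block $j$, the entry $\chi_\ell(\xi,w)$ is the $i$th coordinate of $\Delta(w_j)$. The tables of the secret slots are random. The *shares* of a token in a segment are the $J$ secret entries at its successive positions and its slope. Given the segment bits, the secret tables are uniform subject to one condition:

> In every segment through which the walk is clean, the shares of each token sum modulo 2 to the bit of that segment.

These parity constraints involve disjoint sets of entries.

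For $b,c\in\{0,1\}$, define
$$\operatorname{next}_\ell(\xi,b,c)=\begin{cases}(\xi+c\,\mathbf e_i,\ b)&\text{at the $i$th public step of a block},\\(\text{move}^{\,b\oplus c}(\xi),\ 0)&\text{at the last step of a segment},\\(\xi,\ b\oplus c)&\text{at any other secret step}.\end{cases}$$
On a clean walk, a token that starts with $b=0$ and always takes its table entry as $c$ follows the walk.

### C. The Losses

Let $\varphi$ map $\Omega$ bijectively to $B$ equally spaced points on the unit circle. For $y=(y_0,y_1,\dots,y_J)\in\mathbb R\times(\mathbb R^2)^J$, define
$$Q_w(y)=y_0-B^2\sum_{j=1}^J\big(y_0-\langle\varphi(w_j),y_j\rangle\big).$$
Let $\mathcal K_0=\{y:\|y_j\|\le y_0\text{ for all }j\}$. The *gate* $(\ell,\xi,c)$ is the cone
$$\mathcal K(\ell,\xi,c)=\{y\in\mathcal K_0:\ Q_w(y)\le0\text{ for all $w$ with }\chi_\ell(\xi,w)\ne c\}.$$

For all $\ell,\xi,b,c$, introduce scalars $g(\ell,\xi,b)$ and $u(\ell,\xi,b,c)$, and a vector $y(\ell,\xi,c)$. Consider the following conic constraints.

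- **(C1)** $g(\ell,\xi,b)\le u(\ell,\xi,b,0)+u(\ell,\xi,b,1)$.
- **(C2)** $u(\ell,\xi,b,c)\le g(\ell+1,\operatorname{next}_\ell(\xi,b,c))$.
- **(C3)** $u(\ell,\xi,b,c)\le y_0(\ell,\xi,c)$.
- **(C4)** $y(\ell,\xi,c)\in\mathcal K(\ell,\xi,c)$.
- **(C5)** For each gate and each $j$, take a complete binary *decoding tree* with leaf set $\Omega$. Its root carries $(y_0,y_j)$, and every other vertex carries a new vector in $\mathbb R^3$. Each internal vector equals the sum of its children. The vector at leaf $\omega$ lies on the ray through $(1,\varphi(\omega))$. Call its first coordinate $v(\ell,\xi,c,j,\omega)$.
- **(C6)** For each $(\ell,c,j,\omega)$, partition $X$ into cells according to the pair $(z,\ h_j-a\omega)$. For each cell, take a complete binary *price tree* whose leaves are the variables $v(\ell,\xi,c,j,\omega)$ of that cell. Each internal vertex carries a new scalar. Each child is at most its parent.

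Every individual constraint gives one loss, namely half the squared distance of its variables to its cone. Every root $t$ of a price tree gives the loss
$$\psi(t)=\max_{0\le\theta\le2B^2}\big(\theta t-\theta^2/2\big).$$
Every token $\xi$ of the initial line gives the loss $-g(0,\xi,0)$. Finally, let $R(x)=\frac\mu2\|x\|^2$ with $\mu=1/(BH^2)$.

All losses are convex and 1-smooth, and $G(0)=0$. Only the gates of secret slots depend on the random choices. Counting variables and losses gives
$$d=2J+1,\qquad D\le J+3,\qquad |X|\le N\le10JBm|X|\le B^3|X|,\qquad L/\mu\le B^{31}T^2.\tag{6}$$

## VII. Conclusion

For locally coupled convex losses, a node needs to speak only polylogarithmically many times, and this silence costs almost no additional rounds. Achieving it requires choosing the speakers from the answers received so far. For large constant $d$, random sampling cannot improve substantially on accelerated full gradients, whatever update rule or quantizer is used.

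Several matters remain open. We have not bounded the coordinator's running time, although each round is a convex program of dimension $O(Nd)$. We have not removed the coordinator, so on a multihop network each poll must be routed to it. The lower bounds concern constant accuracy and do not determine the exponents for small $d$.

## Appendix

### Proof of Theorem 2

We use four lemmas about the construction in Section VI.

**Lemma 4.** *The answer to a poll of a gate depends on its table only through one entry, which is determined by the gate and the query point.*

*Proof.* Call $\{y\in\mathcal K_0:Q_w(y)\ge0\}$ the cap of $w$. Suppose $y$ lies in the caps of $w$ and $w'$, with $w_j\ne w'_j$. Then
$$\frac{2y_0}{B^2}\ge2y_0-\langle\varphi(w_j)+\varphi(w_j'),y_j\rangle\ge2y_0\Big(1-\cos\frac\pi B\Big)\ge\frac{4y_0}{B^2},$$
so $y=0$. Distinct caps therefore meet only at the origin.

The answer is determined by the projection of the query onto the gate. Let $y'$ be its projection onto $\mathcal K_0$. If all $Q_w(y')\le0$, then $y'$ is the required projection for every table.

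Otherwise $Q_w(y')>0$ for exactly one $w$. If the gate does not impose $Q_w\le0$, the projection is again $y'$. If it does, project onto $\mathcal K_0\cap\{Q_w\le0\}$. The result has $Q_w=0$, so it lies in the cap of $w$ and satisfies all the other constraints. Thus only $\chi_\ell(\xi,w)$ matters. ∎

**Lemma 5.** *Given the bits of the first $e$ epochs, the line is uniform on $X\times W$ at the end of epoch $e+1$ and at every later step. The whole walk is clean with probability at least $0.99$.*

*Proof.* The shear bits of epoch $e+1$ make the slope uniform. Given those bits, the translation bits make the base point uniform, because public steps depend only on the slope. For fixed later bits, every later step is a bijection of $X\times W$.

Between two steps with the same slot, every translation occurs with a fresh bit. Shears do not change the bank. Given the shear bits, the difference of the two banks is therefore uniform. A union bound gives a failure probability of at most $H^2/q\le0.01$. ∎

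Let $\xi_\alpha$ be the position of token $\alpha$ at the end of epoch $2M+1$.

**Lemma 6.** *If the walk is clean, then $G(x^\star)\le-qH/16$, and every $x$ satisfies*
$$G(x)\ge-\sum_\alpha g(0,\xi_\alpha,0)+\frac\mu2\|x\|^2-\frac{qH}{100}.\tag{7}$$

*Proof.* For the first claim, we build a test point $x^\circ$. Put $a_k=1-k/H$. Consider a token at step $k\in\{0,\dots,H-1\}$, with slot $\ell$, position $\xi$, parity $b$, slope $w$ and entry $c$. Set
$$g(\ell,\xi,b)=a_k,\qquad u(\ell,\xi,b,c)=a_{k+1},\qquad y(\ell,\xi,c)=a_{k+1}\big(1,\varphi(w_1),\dots,\varphi(w_J)\big).$$
In decoding tree $j$, put $a_{k+1}(1,\varphi(w_j))$ on the path to leaf $w_j$. In the price trees, put $a_{k+1}$ on all ancestors of these leaves. Set all other variables to zero. Cleanliness ensures that these assignments do not conflict.

The vector $y$ lies in the cap of $w$, so it satisfies (C4). The only violated constraints are the $qH$ copies of (C1) along the walk, each by $1/H$. They contribute $q/(6H)$.

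All tokens of a line have the same bank and the same value of $h_j-aw_j$. Each step therefore uses at most $2J$ price roots. Since $\psi(t)\le2B^2t$ for $t\ge0$, the total price is at most $4JB^2H\le q/2$.

Each token adds at most $3+J+Jn\le B$ to $\|x^\circ\|^2$ per step, so $\mu\|x^\circ\|^2\le q/H$. By homogeneity, for $\theta\ge0$,
$$G(\theta x^\circ)\le-\theta q+\frac{\theta q}2+\frac{\theta^2q}H.$$
Taking $\theta=H/4$ proves the first claim.

For (7), fix a token and a step as above. Let $g$ and $g'$ be the variables at its current and next positions. Let $u$ and $\bar u$ be the edge variables with labels $c$ and $1-c$, and let $y=y(\ell,\xi,1-c)$. Put $\nu_j=(1,-\varphi(w_j))$. Each of the following linear forms is nonpositive on the cone of one constraint:

- $g-u-\bar u$, $\ u-g'$, $\ \bar u-y_0$, and $Q_w(y)$;
- $B^2\langle\nu_j,V-V'-V''\rangle$, for each internal vector $V$ of decoding tree $j$ of this gate, with children $V'$ and $V''$;
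- $B^2\langle\nu_j,V\rangle-2B^2V_0\mathbf 1_{\omega\ne w_j}$, for the vector $V$ at each leaf $\omega$ of that tree, where $V_0$ is its first coordinate;
- $2B^2(\text{child}-\text{parent})$, along the price-tree path from each leaf $\omega\ne w_j$ to its root $t_{j,\omega}$.

The sum of these forms telescopes to
$$g-g'-2B^2\sum_j\sum_{\omega\ne w_j}t_{j,\omega}.$$

Each form has norm at most $3JB^2$. Its value is at most its norm times the distance to the cone, and hence at most the corresponding loss plus $\frac92J^2B^4$. Also $2B^2t\le\psi(t)+2B^4$. At most $JBn$ losses are involved, and $\frac92J^3B^5n\le B^7$. Therefore
$$g-g'\le(\text{sum of the losses involved})+B^7.\tag{8}$$

No loss is involved twice. Different steps have different slots or different banks. Within a step, different tokens have different positions, so they use different constraints of types (C1)–(C5). They also use different price trees. Indeed, for $\omega\ne w_j$, the value of $h_j-a\omega$ at token $\alpha$ is a constant plus $\alpha(w_j-\omega)$, which is injective in $\alpha$.

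Sum (8) over all tokens and the first $m(2M+1)=H/(100B^7)$ steps. All losses other than the initial rewards are nonnegative, so (7) follows. ∎

**Lemma 7.** *Consider an algorithm with at most $T$ rounds of $NT^C$ polls each, or with at most $T$ plans and $NT$ polls in total. With probability at least $0.97$, its output $\hat x$ satisfies*
$$\sum_\alpha\hat g(0,\xi_\alpha,0)\le\frac{10q\|\hat x\|}{\sqrt{|X|}},\tag{9}$$
*where $\hat g$ denotes the corresponding coordinates of $\hat x$.*

*Proof.* Fix the algorithm's random seed. By Lemma 4, we may regard each poll as reading at most one secret entry.

Divide the run into *phases*. In the first case, each round is a phase. In the second case, cut each plan into consecutive *windows* of at most $|X|/B$ polls. By (6), there are at most $T+TB^4\le M$ phases. Pad the run with empty phases to obtain exactly $M$.

Let $\mathbb P$ be the law of the construction. Let $\mathbb P_e$ be the law in which the parity constraints are imposed only in the first $e$ epochs. Under $\mathbb P_e$, the tables are independent of the bits of later epochs.

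Any proper subset of a token's shares is uniform. This gives the following *transfer rule*. Fix the segment bits and an initial part of a run. If no token in a segment after epoch $e$ has had all its shares read, then this outcome has the same probability under $\mathbb P$ and $\mathbb P_e$.

A window *covers* a token in a segment if the token's $J$ positions at secret steps all occur among the positions of the gates listed in the window. Say that phase $k$ *fails* if

1. it is a window that covers some token in a segment of epoch $2k$, or
2. it reads a share that belongs to an epoch after $2k$.

We bound the probability that phase $k$ is the first to fail. Before such a phase, no share from an epoch after $2k-2$ has been read.

*First kind of failure.* The window's list is determined before the phase begins, so the transfer rule lets us work under $\mathbb P_{2k-2}$. Its set of positions $Y\subset X$ has density at most $1/B$. By Lemma 5, the line at the start of any segment of epoch $2k$ is uniform and independent of $Y$.

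The $J$ positions of a fixed token then form a stationary random walk on $X$, with independent increments $\Delta(w_j)$. The nontrivial eigenvalues of its transition operator have absolute value at most $B^{-1/4}$. Compressed to functions supported on $Y$, this operator has norm at most $1/B+B^{-1/4}\le B^{-1/8}$. Hence the walk stays in $Y$ with probability at most $B^{-J/8}$. Summing over tokens, segments and phases gives
$$Mrq\,B^{-J/8}\le4T^{46}T^{-50}<0.01.$$

*Second kind of failure, without the first.* In a window, stop just before the answer to the first offending poll. In a round, stop before any of its answers. Up to that moment, no token in a segment after epoch $2k-1$ has had all its shares read. For epoch $2k$, this holds because none of its shares was read in earlier phases and the window covers no token.

We may therefore work under $\mathbb P_{2k-1}$. Under this law, Lemma 5 shows that each line after epoch $2k$ is uniform and independent of the entries that the algorithm reads. A fixed entry is a share in a given such epoch with probability $q/(|X|B^J)$. A phase has at most $NT^C$ polls, so summing over phases gives
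$$M\cdot NT^C\cdot\frac{Eq}{|X|B^J}\le\frac{4T^{C+62}}{T^{400C}}<0.01.$$

*The output.* If no phase fails, no share after epoch $2M$ is read, and we may work under $\mathbb P_{2M}$. Each $\xi_\alpha$ is then uniform and independent of $\hat x$. Thus
$$\mathbb E\Big[\sum_\alpha\hat g(0,\xi_\alpha,0)^2\ \Big|\ \hat x\Big]\le\frac{q\|\hat x\|^2}{|X|}.$$
By the Markov and Cauchy–Schwarz inequalities, (9) is violated with probability at most $0.01$. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 2.* By Lemmas 5 and 7, with probability at least $0.96$ the walk is clean and (9) holds. Substituting (9) into (7) and minimizing over $\|\hat x\|$ gives
$$G(\hat x)\ge-\frac{50q^2}{\mu|X|}-\frac{qH}{100}\ge-1-\frac{qH}{100}>-\frac{qH}{32}\ge\frac{G(x^\star)}2.$$
Since $G(0)=0$, the output does not halve the gap. By averaging, some fixed instance causes failure with probability at least $9/10$.

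It remains to choose the parameters. Use $\lceil4C\rceil$ in place of $C$ in the construction.

For the first statement, take $T=\lceil\kappa^{1/2-\gamma}\rceil$, and let $B$ be the largest power of two not exceeding $\kappa^{\gamma/16}$. For large $\kappa$, the conditions of Section VI-A hold and $B^{31}T^2\le\kappa$. Moreover, $T^{4C}\ge\kappa^C$ and $J=O(C/\gamma)$. The bounds on $d$, $D$ and $N$ follow from (6).

For the last statement, take $B=\Theta(C^2\log^4\kappa)$, with a sufficiently large constant, and $T=\lfloor\sqrt\kappa/B^{16}\rfloor$. The same inequalities hold, and now $J=O(C\log\kappa)$. ∎
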